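# A sharp step-size threshold for strong convergence of the CQ–extragradient method on affine split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiang proved weak convergence of a method for split variational inequalities that alternates a CQ step of size $\gamma_n$ with an extragradient step of size $\lambda_n$. We show that strong convergence can fail even when the data are linear and the steps are monotone and convergent, and we locate the threshold. Let $\delta_n>0$, with $n\delta_n^2$ nondecreasing. The method converges strongly on all solvable affine problems, for all admissible steps with $\lambda_n/\gamma_n=\theta+O(\delta_n)$, if and only if $\sum(n\delta_n)^{-2}=\infty$. Thus perturbations of the ratio of order $n^{-1/2}(\log n)^q$ are harmless for $q\le1/2$ and can destroy strong convergence for $q>1/2$. For monotone ratios satisfying a doubling condition, the same series test is necessary and sufficient on the class of odd nonlinear problems.

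**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** split variational inequality; extragradient method; variable step size; strong convergence; counterexample

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. For $f:C\to H_1$, write $\mathrm{VI}(C,f)$ for the set of $z\in C$ such that $\langle f(z),x-z\rangle\ge0$ for all $x\in C$. Given a bounded linear operator $A:H_1\to H_2$ and a mapping $T:H_2\to H_2$, we seek a point of
$$\Gamma=\{z\in \mathrm{VI}(C,f):Az\in\mathrm{Fix}(T)\}.$$
The choice $T=P_Q(I-\mu g)$ gives the split variational inequality problem of Censor, Gibali and Reich [1].

Tian and Jiang [2] combined Byrne's CQ step [3] with Korpelevich's extragradient step [4]. Starting from $x_1\in C$, their method is
$$\begin{cases}y_n=P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\ t_n=P_C(y_n-\lambda_nf(y_n)),\\ x_{n+1}=P_C(y_n-\lambda_nf(t_n)).\end{cases}\tag{1.1}$$

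**Theorem 1.1** ([2, Theorem 3.1]) *Let $f$ be monotone and $k$-Lipschitz continuous, $T$ nonexpansive, $A\ne0$ and $\Gamma\neq\emptyset$. If $\{\gamma_n\}$ and $\{\lambda_n\}$ lie in compact subsets of $(0,1/\|A\|^2)$ and $(0,1/k)$, respectively, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

Among the improvements over [1] listed in [2] is that the step $\gamma_n$ may vary. We ask what this freedom costs in terms of strong convergence.

For general data, strong convergence already fails for the CQ method, by Hundal's example [5] (see [6]). Related recent counterexamples appear in [7–9]. All of these are nonlinear, and for a good reason. Baillon, Bruck and Reich [10] proved that the iterates of an odd, asymptotically regular, nonexpansive mapping of a Hilbert space converge strongly. Hence (1.1) with constant steps converges strongly on linear problems. Results of this kind for other splitting methods are given in [11].

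Products of varying linear operators can behave differently. Paszkiewicz [12] and Kopecká and Müller [13] constructed products of finitely many orthogonal projections that do not converge strongly. Their factors occur in a very irregular order, as they must by Sakai's theorem [14]. These results leave open the case of (1.1), where both operators act in every iteration and the steps may converge.

In this paper we show that the drift of the ratio
$$\theta_n=\lambda_n/\gamma_n$$
governs strong convergence. Theorem 3.1 constructs linear counterexamples for prescribed steps as regular as $\lambda_n=\lambda$, $\gamma_n=\gamma+cn^{-1/3}$. Theorems 3.2 and 3.3 give strong convergence for affine and for odd problems when the drift is smaller. Section 4 combines these into necessary and sufficient conditions.

## 2 Preliminaries

Replace $f$ by $f/k$, $A$ by $A/\|A\|$ and $T$ by $T(\|A\|\,\cdot)/\|A\|$, and rescale the steps accordingly. The iterates are unchanged, and $\theta_n$ is multiplied by a constant. So we assume throughout that $k=\|A\|=1$.

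**Definition 2.1** The steps are *admissible* if $a\le\gamma_n,\lambda_n\le b$ for some $0<a\le b<1$. A *problem* consists of data satisfying the assumptions of Theorem 1.1 and a point $x_1\in C$. It is

- (i) *affine* if $C$ is an affine subspace and $f,T$ are affine;
- (ii) *odd* if $C=-C$ and $f,T$ are odd.

Steps are always admissible below. We write $u\lesssim v$ or $u=O(v)$ for a bound with a constant independent of all indices and time variables, and $u\asymp v$ for a two-sided bound. Put
$$\tau_n=\sum_{i<n}\gamma_i,\qquad \theta(\tau)=\theta_n\quad(\tau_n\le\tau<\tau_{n+1}).$$
The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $x\otimes x$ is the operator $z\mapsto\langle z,x\rangle x$.

**Lemma 2.2** ([2, (3.8) and (3.16)]) *Let $f$ be monotone and $1$-Lipschitz continuous, $u\in\mathrm{VI}(C,f)$, $y\in C$ and $0<\lambda<1$. If $t=P_C(y-\lambda f(y))$ and $x^+=P_C(y-\lambda f(t))$, then*
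$$\|x^+-u\|^2\le\|y-u\|^2-(1-\lambda^2)\|y-t\|^2,\qquad \|x^+-t\|\le\|y-t\|.$$

**Lemma 2.3** *For an odd problem, put $G=A^*(I-T)A$ and*
$$\nu_n=x_n-\gamma_nGx_n-y_n,\qquad \nu_n'=y_n-\lambda_nf(t_n)-x_{n+1}.$$
*Then $\|x_n\|$ is nonincreasing, so $\rho_n=(\|x_n\|^2-\|x_{n+1}\|^2)^{1/2}$ is square summable. The points $x_n,y_n,t_n,x_{n+1}$ are within $O(\rho_n)$ of one another. The numbers*
$$\langle Gx_n,x_n\rangle,\quad\langle f(t_n),t_n\rangle,\quad\langle\nu_n,y_n\rangle,\quad\langle\nu'_n,x_{n+1}\rangle$$
*are nonnegative and $O(\rho_n^2)$.*

*Proof* We have $0\in\Gamma$, and $G$ is monotone with $\|Gx\|^2\le2\langle Gx,x\rangle$. The vectors $\nu_n,\nu_n'$ are normal to $C$ at $y_n,x_{n+1}$. This gives the four signs. Expanding $\|x_n-\gamma_nGx_n\|^2=\|y_n+\nu_n\|^2$, we get
$$\|x_n\|^2-\|y_n\|^2\ge2\gamma_n(1-\gamma_n)\langle Gx_n,x_n\rangle+2\langle\nu_n,y_n\rangle+\|\nu_n\|^2 .$$
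Together with Lemma 2.2, this bounds the distances and the first and third numbers. For the other two, write
$$\lambda_n\langle f(t_n),t_n\rangle+\langle\nu_n',x_{n+1}\rangle=\langle y_n-x_{n+1},x_{n+1}\rangle+\lambda_n\langle f(t_n),t_n-x_{n+1}\rangle .$$
The first term on the right is at most $\rho_n^2/2$. The definition of $t_n$ gives
$$\lambda_n\langle f(y_n),t_n-x_{n+1}\rangle\le\langle y_n-t_n,t_n-x_{n+1}\rangle\lesssim\rho_n^2.$$
Replacing $f(y_n)$ by $f(t_n)$ adds $O(\rho_n^2)$. $\square$

**Lemma 2.4** *For an affine problem, let $z\in\Gamma$ and $H=C-z$, and let $f_0,T_0$ be the linear parts of $f,T$. Then $x_n-z$ are the iterates of the odd problem with data $H,A,f_0,T_0$. Moreover, $x_{n+1}-z=M_n(x_n-z)$, where*
$$M_n=(I-\lambda_nF+\lambda_n^2F^2)(I-\gamma_nG)\tag{2.1}$$
*and $F=P_Hf_0$, $G=P_HA^*(I-T_0)A$ act on $H$.*

*Proof* Substitute $P_C(z+v)=z+P_Hv$, $P_Hf(z)=0$ and $TAz=Az$ in (1.1). $\square$

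The last lemma is in the spirit of the logarithmic commutator bounds used for entanglement rates in quantum information theory [15]. Its point is that $\|L\|$ does not appear on the right.

**Lemma 2.5** *Let $X:\mathbb R^d\to H$ be linear, $S$ bounded and skew-adjoint on $H$, and $W$ symmetric on $\mathbb R^d$. For $\kappa>0$, put $L=\log(I+XX^*/\kappa)$ and $m(p)=\min\{1,p/\kappa\}$. Then*
$$|\operatorname{tr}(WX^*LSX)|\le\|SX\,m(X^*X)\|_2\,\|XW\|_2 .$$

*Proof* Take a singular value decomposition $Xu_i=\sqrt{p_i}\,v_i$, with $p_1\ge p_2\ge\dots>0$, and put $h(p)=\log(1+p/\kappa)$. Since $S$ is skew-adjoint and $W$ is symmetric, the trace equals
$$\sum_{i<j}\sqrt{p_ip_j}\,\big(h(p_j)-h(p_i)\big)\langle Sv_i,v_j\rangle\langle Wu_i,u_j\rangle .$$
For $i<j$ we have $0\le h(p_i)-h(p_j)\le\min\{\log(p_i/p_j),\,p_i/\kappa\}$. As $\sqrt t\log(1/t)\le1$ on $(0,1]$, it follows that
$$\sqrt{p_ip_j}\,|h(p_i)-h(p_j)|\le p_im(p_i).$$
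The Cauchy–Schwarz inequality in $j$ bounds the absolute value of the trace by $\sum_ip_im(p_i)\|Sv_i\|\|Wu_i\|$. A second application, in $i$, gives the result. $\square$

## 3 Main results

We begin with the counterexample. Put $V_i=|\theta_{2^{i+1}}-\theta_{2^i}|$.

**Theorem 3.1** *Suppose that $\{\theta_n\}$ is eventually monotone and that, for some $\Lambda\ge1$ and $i_0$,*
$$0<V_i/\Lambda\le V_{i+1}\le\Lambda V_i\quad(i\ge i_0),\qquad\sum_{i\ge i_0}\frac1{2^iV_i^2}<\infty.\tag{3.1}$$
*Then there are a separable Hilbert space $H$ and linear firmly nonexpansive operators $f,g$ on $H$ with the following property. For $C=H_1=H_2=H$, $A=I$ and $T=I-g$, we have $\Gamma=\{0\}$, and (1.1) fails to converge strongly for every $x_1$ outside a proper closed subspace of $H$.*

*Proof* We first build a norm-preserving evolution from a chain of clocks. Each clock is stopped by the next, coarser one. The drift of $\theta$ makes the stopping position almost independent of the reading of that coarser clock. We then show that (1.1) follows this evolution. All constants are independent of the integers $j_0<J$ used below.

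*Step 1: the braking intervals.* Put $r_i=\tau_{2^i}$, so that $r_{i+1}-r_i\ge a2^i$. Fix an integer $m\ge32\Lambda$ and let $\ell_j=a8^j/m$. For large $j$, monotonicity and the pigeonhole principle give intervals
$$[\alpha_j,\alpha_j+\ell_j]\subset[r_{3j},r_{3j+1}],\qquad[\beta_j-\ell_j,\beta_j]\subset[r_{3j+2},r_{3j+3}],$$
on each of which $\theta(\cdot)$ varies by at most $V_{3j+1}/32$. Note that $\beta_j\le\alpha_{j+1}$ and $|\theta(\alpha_j)-\theta(\beta_j)|\ge V_{3j+1}$. Define the affine function
$$w_j(\vartheta)=\frac{\vartheta-\theta(\beta_j)}{\theta(\alpha_j)-\theta(\beta_j)} .$$
Then $w_j(\theta(\tau))\in[0,1]$ on $[\alpha_j,\beta_j]$. It is at least $31/32$ on the first short interval and at most $1/32$ on the second.

*Step 2: the clocks.* Let $j_0$ be large and $J>j_0$, and use coordinates $\xi=(\xi_{j_0},\dots,\xi_J)$. Define velocities by $v_J=1$ and, for $j<J$,
$$v_j(\xi_{j+1},\vartheta)=\begin{cases}1,&\xi_{j+1}<\alpha_j+\ell_j,\\ w_j(\vartheta),&\alpha_j+\ell_j\le\xi_{j+1}<\beta_j,\\0,&\xi_{j+1}\ge\beta_j.\end{cases}$$
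These are affine in $\vartheta$, so we can write
$$\sum_jv_j\,\partial_j=B_0+\vartheta B_1 .$$
The coefficient of $\partial_j$ does not depend on $\xi_j$. Hence $B_0$ and $B_1$ are skew-symmetric in $L^2$ on the space $\mathcal D$ of compactly supported Lipschitz functions. For $z\in\mathcal D$, put
$$[z]^2=\|B_0z\|^2+\|B_1z\|^2.$$

For $j<J$ and $s\in[0,\ell_j]$, let
$$D_j(\tau,s)=\int_0^\tau v_j(s+u,\theta(u))\,du .$$
Extend $D_j$ to $s\in\mathbb R$ by projecting $s$ onto $[0,\ell_j]$, and put $D_J=\tau$. The function $D_j$ is nondecreasing and $1$-Lipschitz in $\tau$, and it equals $\tau$ for $\tau\le\alpha_j$. Changing $s$ moves the two switching times within the two short intervals, where switching changes the integrand by at most $1/32$. Thus
$$|D_j(\tau,s)-D_j(\tau,s')|\le|s-s'|/16.\tag{3.2}$$

Define $\xi=Y_\tau(s)$ by $\xi_j=s_j+D_j(\tau,s_{j+1})$. This triangular map preserves Lebesgue measure, and $(\tau,s)\mapsto(\tau,Y_\tau(s))$ is bi-Lipschitz. For $s\in\prod_j[0,\ell_{j-1}]$, it solves $\dot\xi_j=v_j(\xi_{j+1},\theta(\tau))$. Indeed, $\xi_{j+1}=s_{j+1}+\tau$ up to time $\beta_j$, and afterwards both quantities are at least $\beta_j$.

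Fix $\chi\in C_c^\infty(0,1)$ of unit $L^2$ norm, and set
$$\Psi(s)=\prod_j\ell_{j-1}^{-1/2}\chi(s_j/\ell_{j-1}),\qquad\psi(\tau)=\Psi\circ Y_\tau^{-1},\qquad\psi_n=\psi(\tau_n).$$
Each $\psi(\tau)$ is a unit vector in $\mathcal D$. The chain rule gives, almost everywhere,
$$\partial_\tau\psi=-(B_0+\theta(\tau)B_1)\psi.\tag{3.3}$$
Let $j_0\le i<j\le J$. On the support of $\psi_{8^j}$ we have $\xi_j\ge r_{3j}$. On the support of $\psi_{8^i}$ we have $\xi_j\le r_{3j-3}+\ell_{j-1}<r_{3j}$. Hence the vectors $\psi_{8^j}$, $j_0\le j\le J$, are orthonormal.

*Step 3: the energy bound.* Under $Y_\tau^{-1}$, the coordinate $s_i$ depends on $\xi_j$ only when $j\ge i$. By (3.2), the Lipschitz constant of this dependence is at most $16^{i-j}$. Therefore
$$\|\partial_j\psi(\tau)\|\le\sum_{i\le j}16^{i-j}\|\partial_i\Psi\|\lesssim\sum_{i\le j}16^{i-j}8^{-i}\lesssim8^{-j}.$$
Let $r_{3j}\le\tau\le r_{3j+3}$, where $j_0\le j<J$. On the support of $\psi(\tau)$, the coefficients of $\partial_i$ in $B_0$ and $B_1$ vanish for $i<j$, are $O(1/V_{3j+1})$ for $i=j$, and equal $1$ and $0$ for $i>j$. So
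$$[\psi(\tau)]\lesssim8^{-j}/V_{3j+1}.$$
Similarly, $[\psi(\tau)]\lesssim8^{-j_0}$ for $\tau\le r_{3j_0}$. With $\sigma_n=\sup_{\tau_n\le\tau\le\tau_{n+1}}[\psi(\tau)]$, we obtain
$$\eta^2:=\sum_{n<8^J}\sigma_n^2\lesssim8^{-j_0}+\sum_{j\ge j_0}\frac1{8^jV_{3j+1}^2}.\tag{3.4}$$
By (3.1), $\eta\to0$ as $j_0\to\infty$, uniformly in $J$.

Equation (3.3) also gives $\|\psi(\tau)-\psi_n\|\lesssim\sigma_n$ on $[\tau_n,\tau_{n+1}]$. By skew-symmetry, for $z\in\mathcal D$,
$$\begin{aligned}&\langle\psi_{n+1}-\psi_n+(\gamma_nB_0+\lambda_nB_1)\psi_n,z\rangle\\&\qquad=\int_{\tau_n}^{\tau_{n+1}}\langle\psi(\tau)-\psi_n,(B_0+\theta_nB_1)z\rangle\,d\tau=O(\sigma_n[z]).\end{aligned}\tag{3.5}$$

*Step 4: bounded operators.* On the finite-dimensional span of $\psi_1,\dots,\psi_{8^J}$, let $N$ be the positive semidefinite operator with $\langle Nz,z\rangle=[z]^2$. Let $\mathcal H_J$ be the sum of its eigenspaces with eigenvalues at most $1/25$, and let $P$ be the orthogonal projection of $L^2$ onto $\mathcal H_J$. Then
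$$\|\psi_n-P\psi_n\|\le5[\psi_n],\qquad[P\psi_n]\le[\psi_n].\tag{3.6}$$
For $z\in\mathcal H_J$ we have $[z]\le\|z\|/5$ and $\|Nz\|\le[z]/5$. On $\mathcal H_J$ define
$$g=PB_0+2N,\qquad f=PB_1+2N .$$
Then $\langle fz,z\rangle=\langle gz,z\rangle=2[z]^2$, and each of $fz,f^*z,gz,g^*z$ has norm at most $\frac75[z]$. Since $(7/5)^2<2$, both operators are firmly nonexpansive.

Let $M_n$ be given by (2.1) with $F=f$ and $G=g$. Expanding the product and using these bounds gives
$$\langle M_nx-x+(\gamma_nB_0+\lambda_nB_1)x,z\rangle=O([x][z])\qquad(x,z\in\mathcal H_J).$$
By (3.6) and skew-symmetry, $|\langle B_i(\psi_n-P\psi_n),z\rangle|\le5\sigma_n[z]$ for $i=0,1$. In view of (3.5), the defect $d_n=P\psi_{n+1}-M_nP\psi_n$ therefore satisfies
$$|\langle d_n,z\rangle|\lesssim\sigma_n[z]\quad(z\in\mathcal H_J),\qquad\|d_n\|\lesssim\sigma_n .$$

Run (1.1) from $x_1=P\psi_1$ and put $e_n=x_n-P\psi_n$. Then $e_1=0$ and $e_{n+1}=M_ne_n-d_n$. By Lemma 2.2,
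$$\|M_ne\|^2\le\|e-\gamma_nge\|^2\le\|e\|^2-2a[e]^2.$$
Also $[M_ne]\le[e]+\|M_ne-e\|/5\lesssim[e]$. Hence
$$\|e_{n+1}\|^2\le\|e_n\|^2-2a[e_n]^2+O(\sigma_n[e_n]+\sigma_n^2)\le\|e_n\|^2+O(\sigma_n^2).$$
It follows that $\|x_n-\psi_n\|\lesssim\eta$ for $n\le8^J$. By (3.4), we can fix $j_0$ so that this error is at most $1/5$ for every $J$. Then
$$\|x_{8^i}-x_{8^j}\|\ge\sqrt2-\tfrac25>1\qquad(j_0\le i<j\le J).\tag{3.7}$$

*Step 5: a single problem.* Take the Hilbert space ultraproduct of the spaces $\mathcal H_J$ along a free ultrafilter, with $f$, $g$ and $x_1$ defined coordinatewise. The operators remain linear and firmly nonexpansive, and (3.7) now holds for all $j>i\ge j_0$. Restrict them to the smallest closed subspace that contains $x_1$ and is invariant under both. This subspace is separable.

Firm nonexpansiveness and $\langle fz,z\rangle=\langle gz,z\rangle$ show that $f,g,f^*,g^*$ have the same kernel. Let $H$ be its orthogonal complement. Projecting $x_1$ onto $H$ does not change the differences in (3.7), and on $H$ we have $\Gamma=\{0\}$. Since the $M_n$ are linear contractions, the initial points with $x_n\to0$ form a closed subspace. It is proper by (3.7). $\square$

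We now turn to the opposite direction. The next theorem requires neither monotonicity nor regularity of the steps. Put
$$E_N=\min_{\theta\in\mathbb R}\sum_{n\le N}(\theta_n-\theta)^2,$$
which is nondecreasing in $N$.

**Theorem 3.2** *If*
$$\sum_{n\ge2}\frac{\log n}{n(1+E_n)}=\infty,\tag{3.8}$$
*then, for every affine problem, $\{x_n\}$ converges strongly to $P_\Gamma x_1$.*

*Proof* Apply Lemma 2.4 with $z$ equal to the weak limit. We may then assume that $x_{n+1}=M_nx_n$ and $x_n\rightharpoonup0$.

Decompose $F=F_0+S$ and $G=G_0+S'$ into self-adjoint and skew-adjoint parts. In this proof, let
$$D=F_0+F^*F+G_0,\qquad[x]^2=\langle Dx,x\rangle.$$
The norms of $Fx,F_0x,Gx,G_0x$ are $O([x])$, and hence so are those of $F^*x,G^*x,Sx$. Lemma 2.3 and $\lambda_nFy_n=y_n-t_n$ give $[x_n]\lesssim\rho_n$. Expanding (2.1), we find that $\Delta_n=x_{n+1}-x_n$ satisfies $\|\Delta_n\|\lesssim\rho_n$ and
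$$\langle\Delta_n,v\rangle=-\gamma_n\langle(S'+\theta_nS)x_n,v\rangle+O(\rho_n[v])\qquad(v\in H).\tag{3.9}$$
For $v\in\ker D=\Gamma$, the sequence $\langle x_n,v\rangle$ is constant by (3.9), so it is zero. Thus every $x_n$ is orthogonal to $\ker D$, and $P_\Gamma x_1=0$.

Suppose that $x_n\not\to0$, and rescale so that $\|x_n\|\downarrow1$. Take $s$ with $\|x_s\|\le2$. For large $N$, let $X$ have the columns $\sqrt{\gamma_n}\,x_n$, $s\le n\le N$, and put
$$R=XX^*=\sum_{n=s}^N\gamma_nx_n\otimes x_n,\qquad\kappa=N^{1/4},\qquad L=\log(I+R/\kappa).$$
Then $0\le L\le(\log N)I$. We estimate both sides of
$$\langle Lx_{N+1},x_{N+1}\rangle-\langle Lx_s,x_s\rangle=\sum_{n=s}^N\big(2\langle\Delta_n,Lx_n\rangle+\langle L\Delta_n,\Delta_n\rangle\big).\tag{3.10}$$

*The right side.* Apply (3.9) with $v=Lx_n$. Since $L$ commutes with $R$,
$$\sum_{n=s}^N\gamma_n[Lx_n]^2=\operatorname{tr}(DLRL)\le\|L\|^2\operatorname{tr}(DR)\lesssim(\log N)^2\sum_{n\ge s}\rho_n^2.$$
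So the error terms of (3.9) and the terms $\langle L\Delta_n,\Delta_n\rangle$ contribute $O(\log N\sum_{n\ge s}\rho_n^2)$.

Let $\theta$ attain the minimum defining $E_N$. The operator $S'+\theta S$ contributes a multiple of $\operatorname{tr}((S'+\theta S)RL)$, which is zero because $RL$ is self-adjoint.

What remains is $-2\operatorname{tr}(WX^*LSX)$ with $W=\operatorname{diag}(\theta_n-\theta)$, and we apply Lemma 2.5 to it. We have $\|XW\|_2^2\le4E_N$. Let $\Pi$ be the coordinate projection onto the indices $n\le N^{1/8}$. Since $m(p)^2\le p/\kappa$,
$$\|\Pi\,m(X^*X)\|^2\le\|X\Pi\|^2/\kappa\le4N^{-1/8}.$$
Writing $SX=SX(I-\Pi)+SX\Pi$, we obtain
$$\|SX\,m(X^*X)\|_2^2\lesssim q_N:=\sum_{N^{1/8}<n\le N}\rho_n^2+N^{-1/8}.$$
The right side of (3.10) is therefore
$$O\Big(\log N\sum_{n\ge s}\rho_n^2+\sqrt{E_Nq_N}\Big).\tag{3.11}$$

*The left side.* For fixed $w=D^{1/2}w'$,
$$\langle Lw,w\rangle\le\frac{\langle Rw,w\rangle}{\kappa}\le\frac{\|w'\|^2}{\kappa}\sum_n[x_n]^2\to0\qquad(N\to\infty).$$
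Such vectors $w$ approximate $x_s$, because $x_s\perp\ker D$. As $\|L\|\le\log N$, we get $\langle Lx_s,x_s\rangle=o(\log N)$ for fixed $s$.

Given a large integer $K$, let $\ell=\lfloor K^{1/3}\rfloor$. Since $\sum_{n\le2K}\rho_n\lesssim K^{1/2}$, averaging gives an $N\in[K,2K)$ with
$$\sum_{N-\ell<n\le N}\rho_n\lesssim K^{-1/6}.$$
The mean $\bar x$ of $x_{N-\ell+1},\dots,x_N$ then satisfies $\|\bar x-x_{N+1}\|=o(1)$ and $R\ge a\ell\,\bar x\otimes\bar x$. The logarithm is operator monotone, so
$$\langle Lx_{N+1},x_{N+1}\rangle\ge\log\Big(1+\frac{a\ell\|\bar x\|^2}\kappa\Big)\frac{\langle\bar x,x_{N+1}\rangle^2}{\|\bar x\|^2}=\Big(\frac1{12}+o(1)\Big)\log N.$$

*Conclusion.* Fix $s$ so large that the first term of (3.11) is at most $(\log N)/24$. For the integers $N$ just selected, we obtain $(\log N)^2\lesssim E_Nq_N$.

Take $K_i=2^{2^i}$ and let $N_i$ be the corresponding integer. The interval $(N_i^{1/8},N_i]$ lies in $(K_{i-3},K_{i+1}]$, so $\sum_iq_{N_i}<\infty$. Since $E_{N_i}\le E_{K_{i+1}}$, it follows that $\sum_i4^i/(1+E_{K_i})<\infty$. The terms of (3.8) with $K_i<n\le K_{i+1}$ have sum $O(4^i/(1+E_{K_i}))$. This contradicts (3.8). $\square$

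For nonlinear problems we use the classical idea, found for instance in [10], that oddness controls the inner products of iterates at a fixed lag. Here the lag must be measured in the time $\tau$, and the drift of $\theta$ adds a further term.

**Theorem 3.3** *Let $\{\theta_n\}$ be eventually monotone with limit $\theta$, and put $S_n=1+\sum_{i\le n}|\theta_i-\theta|$. If $\sum_nS_n^{-2}=\infty$, then $\{x_n\}$ converges strongly for every odd problem.*

*Proof* After discarding finitely many iterations, we may assume that $\varepsilon(u)=|\theta(u)-\theta|$ is nonincreasing. Use the notation of Lemma 2.3, and put
$$b_{nm}=\langle Gx_n,x_m\rangle,\qquad\varphi_{nm}=\langle f(t_n),t_m\rangle.$$
An odd monotone mapping $\Phi$ satisfies $|\langle\Phi u,v\rangle+\langle\Phi v,u\rangle|\le\langle\Phi u,u\rangle+\langle\Phi v,v\rangle$. Hence
$$|b_{nm}+b_{mn}|+|\varphi_{nm}+\varphi_{mn}|\lesssim\rho_n^2+\rho_m^2.\tag{3.12}$$
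Since $C=-C$, every $p\in C$ satisfies $|\langle\nu_n,p\rangle|\le\langle\nu_n,y_n\rangle$ and $|\langle\nu'_n,p\rangle|\le\langle\nu'_n,x_{n+1}\rangle$. Therefore
$$\begin{aligned}\langle x_n-y_n,x_m\rangle&=\gamma_nb_{nm}+O(\rho_n^2),\\ \langle y_n-x_{n+1},t_m\rangle&=\lambda_n\varphi_{nm}+O(\rho_n^2).\end{aligned}\tag{3.13}$$
In particular, $|\varphi_{nm}|\lesssim\rho_n$.

Interpolate $x(\tau_n)=x_n$ linearly, and let $\rho(u)=\rho_n$ on $[\tau_n,\tau_{n+1})$. If $u\in(\tau_n,\tau_{n+1})$ and $u+h\in(\tau_m,\tau_{m+1})$, then (3.12), (3.13) and Lemma 2.3 give
$$\frac d{du}\langle x(u),x(u+h)\rangle=(\theta_n-\theta_m)\varphi_{mn}+O(\rho_n^2+\rho_m^2).$$
For fixed $h>0$, this inner product tends to $r^2$ as $u\to\infty$, where $r=\lim\|x_n\|$. Integration yields
$$r^2-\langle x(s),x(s+h)\rangle\lesssim\int_s^\infty\rho^2+\mathcal I(h),$$
where
$$\mathcal I(h)=\int_0^\infty\big(\varepsilon(u)-\varepsilon(u+h)\big)\rho(u+h)\,du .$$
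Suppose that convergence is not strong. Then the weak limit $z$ has $\|z\|<r$. Fixing a large $s$ and letting $h\to\infty$, we find $c>0$ with $\mathcal I(h)\ge c$ for all large $h$.

Put $S(t)=\int_0^t\varepsilon$ and $\omega_M(u)=\varepsilon(u)-\varepsilon(u+2M)$, so that $\int_0^\infty\omega_M=S(2M)>0$. Average $\mathcal I(h)$ over $M\le h\le2M$ and apply the Cauchy–Schwarz inequality. For large $M$ this gives
$$\frac{c^2M}{S(2M)^2}\le\int_M^\infty\rho(v)^2k_M(v)\,dv,\qquad k_M(v)=\frac1{S(2M)}\int_{\max\{0,v-2M\}}^{v-M}\omega_M(u)\,du.\tag{3.14}$$
The means $\bar\varepsilon_M=S(2M)/(2M)$ decrease to zero. We always have $k_M\le1$. For $M\le v/4$, we also have $k_M(v)\le\varepsilon(v/2)/\bar\varepsilon_M$ and $\bar\varepsilon_M\ge\varepsilon(v/2)$.

Let $M$ run over the large powers of two. Group these by the value of $\lfloor\log_2\bar\varepsilon_M\rfloor$, and select the smallest $M$ in each group. By the bounds just given, the sum of $k_M(v)$ over the selected $M\le v$ is bounded independently of $v$. Thus (3.14) shows that the numbers
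$$\frac{M}{S(2M)^2}=\frac1{4M\bar\varepsilon_M^2}$$
are summable over the selected $M$. Within a group, their sum is at most eight times the first term. So they are summable over all large powers of two, and $\int_1^\infty S(t)^{-2}dt<\infty$. Since $S(t)\le S_n$ on $[\tau_n,\tau_{n+1}]$, we get $\sum S_n^{-2}<\infty$, a contradiction. $\square$

**Remark 3.4**

- (i) The example in Theorem 3.1 is a split variational inequality with $Q=H$, $\mu=1$ and two linear $1$-inverse strongly monotone mappings. It therefore also applies to [2, Theorem 3.3].
- (ii) If $F$ in (2.1) is self-adjoint, then $S=0$ and the term $\sqrt{E_Nq_N}$ disappears from (3.11). Such affine problems converge strongly for all admissible steps.
- (iii) Condition (3.8) is not necessary for an individual oscillating sequence. For periodic steps, the theorem of [10] applies to the product of the $M_n$ over one period.

## 4 Application

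We first determine how accurately the ratio of the steps must be held constant.

**Theorem 4.1** *Let $\delta_n>0$, with $n\delta_n^2$ nondecreasing. The following are equivalent:*

- (i) *Whenever the steps are admissible and $\lambda_n/\gamma_n=\theta+O(\delta_n)$ for some $\theta$, method (1.1) converges strongly on every affine problem.*
- (ii) $\sum_n(n\delta_n)^{-2}=\infty$.

*If (ii) fails, the counterexample can be taken linear, with $\lambda_n=\lambda$ and $\gamma_n\uparrow\gamma$, for any prescribed $\lambda,\gamma\in(0,1)$.*

*Proof* Put $K_n=\sqrt n\,\delta_n$. If $\theta_n=\theta+O(\delta_n)$, then $1+E_n\lesssim K_n^2\log n$ for $n\ge2$. So (ii) implies (3.8), and Theorem 3.2 gives (i).

If (ii) fails, then $\sum_iK_{2^i}^{-2}<\infty$. Define
$$k_i=\min_{0\le l\le i}2^{(i-l)/4}K_{2^l},\qquad\varepsilon_n=2^{-i/2}k_i\quad(2^i\le n<2^{i+1}).$$
Then $k_i\le k_{i+1}\le2^{1/4}k_i$ and $\varepsilon_n\le\sqrt2\,\delta_n$. Also
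$$\sum_ik_i^{-2}\le\sum_i\sum_{l\le i}2^{-(i-l)/2}K_{2^l}^{-2}<\infty.$$
Take $\lambda_n=\lambda$ and $\gamma_n=\lambda/(\lambda/\gamma+\varepsilon_n)$. These steps are admissible, $\theta_n=\lambda/\gamma+\varepsilon_n$ is nonincreasing, and $V_i\asymp2^{-i/2}k_i$. Theorem 3.1 applies. $\square$

For a regular monotone ratio, the test applies to each sequence separately.

**Theorem 4.2** *Let the steps be admissible, and let $\{\theta_n\}$ be eventually monotone with limit $\theta$. Suppose that $\varepsilon_n=|\theta_n-\theta|>0$ for $n\ge n_0$ and*
$$\frac12<\liminf_{n\to\infty}\frac{\varepsilon_{2n}}{\varepsilon_n}\le\limsup_{n\to\infty}\frac{\varepsilon_{2n}}{\varepsilon_n}<1 .$$
*The following are equivalent:*

- (i) *Method (1.1) converges strongly on every odd problem.*
- (ii) *Method (1.1) converges strongly on every affine problem.*
- (iii) $\sum_{n\ge n_0}(n\varepsilon_n)^{-2}=\infty$.

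*Proof* Lemma 2.4 shows that (i) implies (ii). For large $i$ we have $V_i\asymp\varepsilon_{2^i}\asymp V_{i+1}$. So (3.1) holds if (iii) fails, and Theorem 3.1 shows that (ii) implies (iii). Finally, $2^i\varepsilon_{2^i}$ grows geometrically, whence $S_n\lesssim n\varepsilon_n$ for large $n$. Theorem 3.3 then shows that (iii) implies (i). $\square$

**Corollary 4.3** *Let the steps be admissible, with $\lambda_n=\lambda$ and*
$$\gamma_n=\gamma+c\,n^{-p}(\log n)^q$$
*for large $n$, where $c\ne0$, $p>0$ and $q\in\mathbb R$. Then (1.1) converges strongly on all affine problems if and only if $p>1/2$, or $p=1/2$ and $q\le1/2$. The same holds for odd problems.*

*Proof* For $p<1$, apply Theorem 4.2. For $p\ge1$, $S_n$ is bounded by a power of $\log n$, so Theorem 3.3 and Lemma 2.4 apply. $\square$

## 5 Conclusion

Our results limit and extend Theorem 1.1 in the following ways:

- (i) Weak convergence cannot be replaced by strong convergence, even for unconstrained problems with linear firmly nonexpansive mappings, constant $\lambda_n$ and monotone $\gamma_n$.
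- (ii) On affine problems, convergence is strong whenever $\lambda_n/\gamma_n=\theta+O(\sqrt{\log n/n})$. Among tolerances with $n\delta_n^2$ nondecreasing, the exact condition is $\sum(n\delta_n)^{-2}=\infty$.
- (iii) For the monotone ratios of Theorem 4.2, odd nonlinear problems have the same threshold as affine ones.

We have not determined the threshold for odd nonlinear problems when the ratio oscillates.
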